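# Finite Axioms and Dimension-Free Audits for Two-Stage Models of Human Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage models, which edit each feature of an option and then compare summed scores, have been proposed as cognitively faithful targets for AI alignment. Their axiomatic justification needs a continuum of options and a person who never violates the axioms. On finite domains, classical results rule out an exact characterization by axioms of bounded size. We show that this obstruction disappears once a small error is allowed. Choice probabilities that obey complementarity and cancellation of order $K$ are within $O(K^{-c})$ of a two-stage model under every product distribution on options. The constants do not depend on the number of features, their numbers of values, or the distribution, and a polynomial rate is the best possible. We derive this from a theorem that assumes nothing about the person: $\mathrm{poly}(1/\varepsilon)$ nonadaptive comparisons determine, within $\varepsilon$, the least error of any two-stage model with noisy editing. The theorem covers unknown links and unknown contexts of bounded size. It also measures how much accuracy is lost when a person's heuristics are replaced by a transitive idealization.

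## 1 Introduction

An AI system aligned to a model of a person's decisions inherits the assumptions of that model. In morally significant tasks, such as organ allocation, we therefore want evidence that the model class suits the person. Cousins et al. (2025) seek this evidence in axioms. From complementarity, weak transitivity (WT), codomain span, and noninteractive compositionality (NC), they obtain the *two-stage model*

$$H(x,y)=\sigma\big(U(x)-U(y)\big),\qquad U(x)=\sum_{i=1}^d h_i(x_i). \tag{1}$$

Here $H(x,y)$ is the probability of choosing $x$ over $y$, the $h_i$ are editing rules, and $\sigma$ is a link. A conditional variant lets a few context features determine which editing rules are used.

Two gaps separate this result from its intended use. First, codomain span requires every probability in $(0,1)$ to occur, which is impossible when features have finitely many values. Adding axioms does not close the gap, since no finite list of universal ordinal axioms characterizes difference or additive representations on all finite domains (Scott and Suppes, 1958; Titiev, 1972). Second, people violate the axioms. Even the tallying heuristic is intransitive. Cousins et al. end by asking how deviations between idealized and implemented choices can be quantified.

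This work addresses both gaps. In Section 3, we show that axioms of size $\mathrm{poly}(1/\varepsilon)$ characterize (1) up to error $\varepsilon$, on all finite domains at once. In Section 4, we drop the axioms altogether. We merge the features at random into a few bundles, sample a few values for each bundle, and prove that the best fit on this small design estimates the best fit on the whole domain. Fitting a model takes more data as $d$ grows, but finding out whether a good model exists does not. All proofs are in Appendix A.

## 2 Related Work

Additive representations on rich domains go back to Debreu (1960) and Luce and Tukey (1964). On finite domains, they are characterized by an infinite sequence of cancellation conditions (Kraft et al., 1959; Scott, 1964), and the order needed grows with the domain (Fishburn, 2001). Our axiom is of this classical type. What is new is that a fixed order gives a fixed accuracy on every domain. Chambers and Echenique (2025) derive approximate representations from approximate axioms for lotteries, acts, and dated rewards. They work on continuous domains with uniformly small violations, whereas we allow discrete domains and arbitrary responses.

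In property testing, Matulef et al. (2010) test halfspaces with a dimension-free number of queries under the Gaussian and uniform Boolean distributions. De et al. (2021) give tolerant tests under the Gaussian, and Chen et al. (2026) review the current picture. Dinur and Golubev (2019) test additivity when the sum itself is observed. Kong and Valiant (2018) estimate the best linear fit from a sample that is sublinear in $d$. We know of no earlier dimension-free result for preference models with unknown editing rules and an unknown link, or for arbitrary unknown product distributions in this setting.

Several ideas in the proof are borrowed. Random partitions of coordinates come from junta testing (Fischer et al., 2004). Replacing summands one at a time is Lindeberg's method, as in Mossel et al. (2010). Separating small increments from rare jumps is classical for sums of independent variables. Greedy relabeling of one part at a time is due to Goldreich et al. (1998). The main new ingredients are Lemmas A.1 and A.2, which turn a model that is additive over bundles into one that is additive over features. They need no bound on influences, margins, or the probabilities of feature values.

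## 3 A Finite Theory of Two-Stage Decision-Making

Options lie in a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. The two options $x,y$ in a comparison are drawn independently from a product distribution $\mu$, as in a randomized conjoint study. The decision-maker returns a *response* $R\in[0,1]$, whose law may depend on $(x,y)$ in any way. The main cases are the choice probability $R=H(x,y)$ and the observed choice $R\sim\mathrm{Bernoulli}(H(x,y))$.

### 3.1 Two-Stage Models and Their Risk

**Editing Rules** An *$L$-leaf score* starts from a binary tree with at most $L$ leaves, in which each internal node is assigned to a feature. The editing rule of feature $i$ maps each of its values to a *label*. A label consists of a direction for each node assigned to $i$ and a real number for each leaf. To compute $U(x)$, we follow the directions to a leaf and add the $d$ numbers for that leaf.

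In a *noisy* score, each value instead has a finitely supported distribution over labels. Labels are drawn independently across features and across the two options.

**Remark 3.1 (Examples of Scores).** One-leaf scores are the additive scores in (1). The conditional model of Cousins et al. with context $\omega\subseteq[d]$ is an $L$-leaf score with $L=\prod_{i\in\omega}|\mathcal X_i|$. Noisy scores describe a person who perceives each feature with some error.

**Dominance Testing** A *dominance test* is a uniformly continuous function $s:\mathbb R^2\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second. A *link* is a continuous distribution function with $\sigma(-t)=1-\sigma(t)$, and it gives the test $s(u,v)=\sigma(u-v)$. Requiring links to have full support would change no infimum over links.

Fix a nonempty family $\mathcal S$ of tests. The *risk* of a model is

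$$\mathrm{Risk}(U,s)=\mathbb E\,\big|R-s(U(x),U(y))\big|.$$

Let $\Delta_L$ be its infimum over $s\in\mathcal S$ and $L$-leaf scores, and let $\Delta_L^\circ\le\Delta_L$ be the infimum over noisy scores. For observed choices, risk is the rate of prediction errors. When $R=H(x,y)$ and $\mathcal S$ comes from all links, $\Delta_1$ is the mean absolute distance from $H$ to the class (1). We denote this distance by $\mathrm{dist}_\mu(H)$.

### 3.2 Axiomatic Characterization on Finite Domains

**Remark 3.2 (WT and NC Without Codomain Span).** Each of WT and NC says that one choice probability is a function of two others. On a finite domain, any complementary $H$ can be perturbed slightly so that its values on ordered pairs of distinct options are all different. A value then either identifies its pair or equals $1/2$, meaning that the two options coincide. Both axioms now hold, with continuous functions obtained by interpolation. Thus they place no limit on the distance from $H$ to the class (1).

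We therefore use the order of the probabilities. Let $\iota(x,y)$ be the vector with entry $\mathbf 1[x_i=a]-\mathbf 1[y_i=a]$ for each feature $i$ and each $a\in\mathcal X_i$. It records the feature values gained and lost by taking $x$ instead of $y$.

**Definition 3.3 (Finite Axioms of Binary Choice).**

1. **Complementarity:** $H(x,y)=1-H(y,x)$.
2. **$K$-Cancellation:** If two lists of comparisons trade the same feature values in total, one cannot be more favorable in every position. Formally, there is no collection of between $1$ and $K$ inequalities $H(p_t)>H(q_t)$, with $p_t,q_t\in\mathcal X^2$, and positive integers $\lambda_t$ such that
$$\sum_t\lambda_t\,\iota(p_t)=\sum_t\lambda_t\,\iota(q_t).$$

The case $K=3$ already contains monotone forms of WT and NC: if both given probabilities increase, then the third does not decrease.

**Theorem 3.4 (Finite Characterization).** *There are absolute constants $C,c>0$ for which the following hold.*

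1. **Necessity:** *Every model (1) satisfies complementarity and $K$-cancellation for all $K$.*
2. **Sufficiency:** *If $H$ satisfies complementarity and $K$-cancellation, then for every product distribution $\mu$,*
$$\mathrm{dist}_\mu(H)\le CK^{-c}.$$
3. **Ordinal Preferences:** *Let $\succsim$ be a complete relation on $\mathcal X$. Suppose that no $K$ or fewer pairs $x^t\succsim y^t$, at least one of them strict, satisfy $\sum_t\lambda_t\iota(x^t,y^t)=0$ with positive integers $\lambda_t$. Then for every product distribution, some additive $U$ has*
$$\mathbb P\big(x\succ y\text{ and }U(x)\le U(y)\big)\le CK^{-c}.$$
4. **Rate:** *For every $K\ge2$, there are $\mathcal X$, $\mu$, and $H$ as in item 2 with $\mathrm{dist}_\mu(H)\ge(2K+2)^{-4}$.*

Items 2 and 4 show that the order of cancellation needed for accuracy $\varepsilon$ is $\varepsilon^{-\Theta(1)}$. Item 3 gives the same upper bound for classical additive conjoint measurement.

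## 4 Auditing an Arbitrary Decision-Maker

**The Audit** The procedure has parameters $k,m,N$ and needs only samples from $\mu$.

1. Draw a uniformly random map $b:[d]\to[k]$. The sets $B_j=b^{-1}(j)$ are the *bundles*.
2. Draw options $z^1,\dots,z^m$ independently from $\mu$. For $\alpha\in[m]^k$, let $z(\alpha)$ be the option that copies each bundle $B_j$ from $z^{\alpha_j}$.
3. Draw $N$ independent uniform pairs $(\alpha,\beta)$, and collect an independent response to each comparison $(z(\alpha),z(\beta))$.
4. Regard $[m]^k$ as a domain with $k$ features. Output the infimum $\widehat\Delta_L$ of the empirical risk over $s\in\mathcal S$ and noiseless $L$-leaf scores on $[m]^k$.

**Theorem 4.1 (Dimension-Free Audit).** *There is an absolute constant $C$ for which the following hold.*

1. **Estimation:** *For all $L\ge1$ and $\varepsilon\in(0,1/2]$, there are $k,m,N\le(L/\varepsilon)^C$, depending only on $L$ and $\varepsilon$, such that*
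$$\mathbb E\,\big|\widehat\Delta_L-\Delta_L^\circ\big|\le\varepsilon$$
*for every finite domain, product distribution, response law, and family $\mathcal S$.*
2. **Removing Noise:** *If all tests have the form $\sigma(u-v)$, then $\Delta_{L^2}\le2\Delta_L^\circ$. In particular, $\Delta_1^\circ\le\Delta_1\le2\Delta_1^\circ$. If all tests ignore their second argument, then $\Delta_L=\Delta_L^\circ$.*

The difficulty is that a model on the design may use arbitrary interactions within a bundle, and a bundle holds about $d/k$ features. We show that these interactions can be imitated by editing each feature separately with noise. Noise enters because a rule on a bundle can use features that the person ignores as a source of randomness.

**Heuristics and Their Idealization** A *feature-wise heuristic* predicts $\sigma(\sum_i g_i(x_i,y_i))$, for a link $\sigma$ and arbitrary real functions $g_i$. This class extends the nontransitive models of Tversky (1969) and Fishburn (1991). It includes tallying, with $g_i=\operatorname{sign}(x_i-y_i)$, and lexicographic choice, with $g_i=2^{-i}\operatorname{sign}(x_i-y_i)$. It also allows effects of presentation order.

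Let $\Delta^{\mathrm{fw}}$ be the infimum of the risk over this class. The *price of idealization* is $\Delta_1^\circ-\Delta^{\mathrm{fw}}$, the accuracy lost by requiring that both options be scored separately and by the same rules.

**Corollary 4.2 (Checking Axioms and Measuring Deviations).** *Let $\mathcal S$ come from all links, and take $k,m,N$ from Theorem 4.1 with $L=1$.*

1. **Spot Checks:** *Suppose that, with probability at least $1/2$, the values of $H$ on the $N$ sampled comparisons and their reversals satisfy complementarity and $(km+1)$-cancellation. Then $\mathrm{dist}_\mu(H)\le4\varepsilon$.*
2. **Price of Idealization:** *For every decision-maker, the price of idealization is nonnegative. It can be estimated with expected error at most $2\varepsilon$ from $2N$ nonadaptive comparisons.*

## 5 Discussion, Limitations, and Future Work

Whether a person is well described by a two-stage model can be decided from an amount of behavior that depends only on the desired accuracy and the size of the context. The link, the editing rules, and the identity of the context features may all be unknown.

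The exponent that our proof gives in Theorem 4.1 is in the thousands. The theorem therefore does not supply practical sample sizes for studies with four or five features, and finding the true exponent is open. We also do not know whether the factor of two for noiseless scores can be avoided, and we do not claim that $\widehat\Delta_L$ can be computed in polynomial time.

Some assumption on $\mu$ is needed for a dimension-free audit. With binary features and tests $\sigma(u)$, Theorem 4.1 estimates the distance to the nearest halfspace. Under arbitrary distributions, that task needs $\widetilde\Omega(d)$ queries (Chen and Patel, 2022).

Finally, the audit concerns choices. A large value rules out every model in the class as an account of the person. A small value shows that some model reproduces the choices, and further evidence is needed to show that the person reasons that way.

## A Proof Compendium

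We first prove four lemmas, then Theorem 4.1, and finally Corollary 4.2 and Theorem 3.4.

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, $\varepsilon\le1/2$, and

$$\chi(u)=\max(-1,\min(u,1)),\qquad \gamma=1/20.$$

We view a noisy editing rule as a random table of labels, drawn independently of the option. We write $f=\sum_Tf_T$ for the orthogonal Hoeffding decomposition, in which $f_T$ depends only on the features in $T$ and has mean zero in each of them.

Besides textbook inequalities, we use three published results.

- **Noise stability** (Peres, 2004; Blais et al., 2010). Let $G_j$ be independent real variables, and resample each independently with probability $p$. For every $t$, the indicator of $\sum_jG_j>t$ changes with probability $O(\sqrt p)$.
- **Anticoncentration** (Esseen, 1968). If the $G_j$ are independent with median zero, their sum lies in any given unit interval with probability $O\big((\sum_j\mathbb E\chi(G_j)^2)^{-1/2}\big)$. Esseen's statement has $G_j-G_j'$ inside $\chi$, for an independent copy $G_j'$. Our form follows from $\mathbb P(|G_j|\ge t)\le2\mathbb P(|G_j-G_j'|\ge t)$.
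- **Vector contraction** (Maurer, 2016). If $h:\mathbb R^r\to\mathbb R$ is $\lambda$-Lipschitz in the Euclidean norm, then for any points $a_i$, any class of $\mathbb R^r$-valued functions $f$, and independent random signs,
$$\mathbb E\sup_f\sum_i\epsilon_ih(f(a_i))\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{i,p}\epsilon_{ip}f_p(a_i).$$

### A.1 Splitting One Bundle

**Lemma A.1.** *Let $x=(x_i)_{i\in B}$ have independent, finite-valued coordinates. Let $G$ be a finite-valued function of $x$ and independent noise, and suppose that $v=\mathbb E\chi(G)^2$ is at most a sufficiently small absolute constant. There are random functions $g_i$ and a random number $Z$, all finite-valued and independent of each other and of $x$, such that $G^*=Z+\sum_ig_i(x_i)$ has the following property.*

*If $\psi$ and its first three derivatives are bounded by $1$, then $\delta(x)=\mathbb E[\psi(G)-\psi(G^*)\mid x]$ satisfies*

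$$|\mathbb E\delta|\lesssim v^{1+\gamma},\qquad \sum_i\|\delta_{\{i\}}\|_2^2\lesssim v^{1+\gamma},\qquad \|\delta\|_2^2\lesssim v.$$

*Proof.* The case $v=0$ is trivial. Discard values of probability zero, and put $\eta=v^{1/5}$. Call a value $a$ of feature $i$ *salient* if $\mathbb E[\chi(G)^2\mid x_i=a]>\eta$. Orthogonality gives

$$\sum_i\operatorname{Var}\mathbb E[\chi(G)^2\mid x_i]\le\mathbb E\chi(G)^4\le v.$$

Since $\eta\ge2v$, Chebyshev's inequality gives

$$\pi:=\sum_i\mathbb P(x_i\text{ is salient})\le4v/\eta^2=4v^{3/5}\le1/2.$$

Let $A$ be the event that no coordinate is salient, and let $A_{ia}$ be the event that $x_i=a$ is the only salient coordinate. Two or more coordinates are salient with probability at most $\pi^2$. Given $A$, the coordinates are independent. Given $A_{ia}$, the coordinates other than $i$ have the same law as they have given $A$. Write $\mathbb E_A$ for expectation given $A$.

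**Construction.** For nonsalient $a$, set

$$g_i(a)=\mathbb E_A[\chi(G)\mid x_i=a]-\mathbb E_A\chi(G).$$

For salient $a$, draw $g_i(a)$ from the law of $G$ given $A_{ia}$. On $A$, put $\Lambda=\sum_ig_i(x_i)$ and $Y=G-\Lambda$. Draw $Z$ from the law of $Y$ given $A$.

We have $\mathbb E_A\chi(G)^2\le2v$, and $\mathbb E_A[\chi(G)^2\mid x_i=a]\le2\eta$ for nonsalient $a$. Hence $\mathbb E_A\Lambda^2\le2v$, and the summands of $\Lambda$ are $O(\sqrt\eta)$. A sum $S$ of independent centered terms bounded by $M$ satisfies

$$\mathbb ES^4\le3(\mathbb ES^2)^2+M^2\,\mathbb ES^2. \tag{2}$$

Therefore $\mathbb E_A\Lambda^4\lesssim\eta v$ and $\mathbb E_A|\Lambda|^3\lesssim\eta^{1/2}v$. Also $\mathbb E\chi(Z)^2=\mathbb E_A\chi(Y)^2\lesssim v$.

We will use the following consequence of Hölder's inequality. If $\mathbb ES^4\lesssim\eta v$ and $\mathbb E\chi(Y')^2\lesssim v$, then under any coupling,

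$$\mathbb E|S|\chi(Y')^2\lesssim(\eta v)^{1/4}v^{3/4}=v^{1+\gamma}. \tag{3}$$

**The mean on $A$.** Expanding in $\lambda$, and then expanding $\psi'(y)$ and $\psi''(y)$ at zero, gives for all real $y,\lambda$

$$\psi(y+\lambda)=\psi(y)+\psi'(0)\lambda+\psi''(0)\big(\lambda\chi(y)+\lambda^2/2\big)+O\big(|\lambda|\chi(y)^2+|\lambda|^3\big).$$

Apply this to $G=Y+\Lambda$ and to $G^*=Z+\Lambda$. By (3), both remainders have mean $O(v^{1+\gamma})$. The main terms have equal means, except possibly the term containing $\lambda\chi(y)$.

For that term, $\mathbb E_A\Lambda\chi(Z)=0$ by independence. Moreover, $\mathbb E_A\Lambda\chi(G)=\mathbb E_A\Lambda^2$, and

$$|\chi(G-\Lambda)-\chi(G)+\Lambda|\le8|\Lambda|\big(\chi(G)^2+\Lambda^2\big).$$

Indeed, the left side vanishes when $|G|,|\Lambda|\le1/2$ and is always at most $2|\Lambda|$. Cauchy–Schwarz now gives $|\mathbb E_A\Lambda\chi(Y)|\lesssim\eta^{1/2}v$. Thus

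$$|\mathbb E_A\delta|\lesssim v^{1+\gamma}. \tag{4}$$

**First-order terms on $A$.** Let $\Pi$ be the orthogonal projection, under the law given $A$, onto sums of centered functions of single coordinates. Then $\Pi\chi(G)=\Lambda$. Write

$$\psi(G)=\psi(0)+\psi'(0)\chi(G)+r,\qquad |r|\lesssim\chi(G)^2.$$

The summands of $\Pi r$ are $O(\eta)$, and $\mathbb E_A(\Pi r)^2\lesssim v$. So (2) gives $\mathbb E_A(\Pi r)^4\lesssim\eta v$, and (3) gives

$$\mathbb E_A(\Pi r)^2=\mathbb E_A[r\,\Pi r]\lesssim v^{1+\gamma}.$$

On the other side, $|\mathbb E\psi'(Z)-\psi'(0)|\lesssim\sqrt v$, so

$$\mathbb E_Z\psi(Z+\Lambda)=\mathbb E\psi(Z)+\psi'(0)\Lambda+O(|\Lambda|\sqrt v+\Lambda^2).$$

This remainder has mean square $O(\eta v)$. The two terms $\psi'(0)\Lambda$ cancel, and hence

$$\mathbb E_A(\Pi\delta)^2\lesssim v^{1+\gamma}. \tag{5}$$

**One salient coordinate.** Given $A_{ia}$, the term $g_i(a)$ has the same law as $G$, and $\chi(G^*-g_i(a))$ has mean square $O(v)$. Since $|\psi(u+h)-\psi(u)|\le2|\chi(h)|$, we obtain

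$$|\mathbb E[\delta\mid A_{ia}]|\lesssim\sqrt v,\qquad \mathbb E[\chi(G^*)^2\mid A_{ia}]\lesssim\mathbb E[\chi(G)^2\mid A_{ia}]+v. \tag{6}$$

**Combining the cases.** By (4) and (6),

$$|\mathbb E\delta|\lesssim v^{1+\gamma}+\pi\sqrt v+\pi^2\lesssim v^{1+\gamma}.$$

Similarly, $\mathbb E\chi(G^*)^2\lesssim v+\pi^2\lesssim v$. Comparing both $\psi(G)$ and $\psi(G^*)$ with $\psi(0)$ gives $\|\delta\|_2^2\lesssim v$.

For the middle claim, it suffices to bound $\mathbb E[u\delta]$, where $u=\sum_iu_i(x_i)$ has centered summands and $\|u\|_2=1$. On $A$, the function $u$ is a constant plus an element of the range of $\Pi$. By (4) and (5), this event contributes $O(v^{(1+\gamma)/2})$. Two or more salient coordinates contribute $O(\pi)$, by Cauchy–Schwarz.

Given $A_{ia}$, the variance of $u$ is at most $2$, and $|\delta|\le2$. So (6) gives

$$|\mathbb E[u\delta\mid A_{ia}]|\lesssim\sqrt v\,\mathbb E\big[|u|\mid A_{ia}\big]+1.$$

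These events together contribute $O(\sqrt{v\pi}+\pi)=O(v^{3/5})$. Since $3/5>(1+\gamma)/2$, the claim follows. ∎

### A.2 Unbundling a Score

A *bundled score* is a score on the domain whose $k$ features are the tuples $x_{B_j}$. Every noisy score on $\mathcal X$ is a noisy bundled score with the same number of leaves. We now show an approximate converse.

**Lemma A.2.** *For all $L,\varepsilon$, there is $k\le(L/\varepsilon)^{O(1)}$ with the following property. Let $\zeta$ be a random variable independent of $x$, and let $|w(x,\zeta)|\le1$. There are numbers $\mathrm{err}(b)$, with $\mathbb E_b\,\mathrm{err}(b)\le\varepsilon$, such that the following holds for every $b$.*

*Given a noisy bundled $L$-leaf score $U$ and a function $\Omega$ with $\Omega(h)\to0$ as $h\downarrow0$, some noisy $L$-leaf score $U'$ on $\mathcal X$ satisfies*

$$\big|\mathbb E\,w(x,\zeta)\big[\phi_\zeta(U(x))-\phi_\zeta(U'(x))\big]\big|\le\mathrm{err}(b)$$

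*for all families of monotone functions $\phi_\zeta:\mathbb R\to[0,1]$ such that $\sup_u\mathbb E_\zeta|\phi_\zeta(u+h)-\phi_\zeta(u)|\le\Omega(h)$ for all $h>0$.*

*Proof.* Hoeffding decompositions are taken in $x$, while norms and inner products also average over $\zeta$. We choose a large integer $D$ and a small $\tau$ at the end.

**Step 1: Discarding high degrees.** For any noisy bundled $L$-leaf score $U$, put $F(x,\zeta)=\mathbb E[\phi_\zeta(U(x))\mid x,\zeta]$. Resample each bundle, together with its noise, with probability $1/D$.

The leaf changes with probability at most $L/D$. Applying noise stability to each leaf sum, any threshold of $U$ changes with probability $O(L/\sqrt D)$. A monotone function into $[0,1]$ is a constant plus or minus a mixture of thresholds of total weight at most one. Jensen's inequality therefore gives

$$\sum_T\big(1-(1-1/D)^{|b(T)|}\big)\|F_T\|_2^2\lesssim L/\sqrt D.$$

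Define

$$\bar w=\sum_{|T|\le D}w_T,\qquad e_0^2=\sum_{|T|>D,\ |b(T)|\le D}\|w_T\|_2^2.$$

Among $D+1$ fixed features, two share a bundle with probability at most $D^2/k$. Thus $\mathbb E_be_0^2\le D^2/k$. Splitting the sets $T$ according to whether $|b(T)|>D$, we get

$$|\langle w-\bar w,F\rangle|\lesssim e_0+L^{1/2}D^{-1/4}. \tag{7}$$

This will apply to both $U$ and $U'$, so we may work with $\bar w$.

**Step 2: Properties of the random bundles.** For each $j$, split $\bar w=w^{j,0}+w^{j,1}+w^{j,2}$ according to whether $|T\cap B_j|$ is zero, one, or at least two. Put $\kappa=\sum_j\|w^{j,2}\|_2^2$. Counting the elements of $T$, and the pairs in $T$ that share a bundle, gives

$$\sum_j\|w^{j,1}\|_2^2\le D,\qquad \mathbb E_b\kappa\le D^2/k.$$

Let $I_i=\sum_{T\ni i}\|\bar w_T\|_2^2$, so that $\sum_iI_i\le D$. In each nonempty bundle, choose a feature with largest $I_i$ as the *leader*. Let $\rho_j$ be the sum of $I_i$ over the other features of $B_j$, and let $\rho=\max_j\rho_j$.

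For every $i\in B_j$, we have $\rho_j\le\sum_{i'\in B_j\setminus\{i\}}I_{i'}$. Hence $\rho_j^2\le\sum_{i\ne i'\in B_j}I_iI_{i'}$, and so $\mathbb E_b\rho^2\le D^2/k$.

**Step 3: Choosing scales.** Fix a leaf $\ell$ and write its sum as $U_\ell=\sum_jG_j$. This sum is defined whether or not the leaf is reached. Subtract a median from each $G_j$, absorbing the total shift into $\phi_\zeta$.

The function $t\mapsto\sum_j\mathbb E\chi(G_j/t)^2$ is continuous on $(0,\infty)$ and tends to zero at infinity. If it takes the value $D$, choose such a $t$. Otherwise it is always below $D$, and we choose $t$ with $\Omega(6t)\le D^{-1/2}$. Measure this leaf's sum in units of $t$, and put $v_j=\mathbb E\chi(G_j)^2$. In both cases,

$$\sum_jv_j\le D,\qquad \mathbb E|\phi_\zeta(U_\ell+3)-\phi_\zeta(U_\ell-3)|\lesssim D^{-1/2}. \tag{8}$$

In the first case, the second bound follows from anticoncentration. In the second, it follows from the choice of $t$ and the independence of $U_\ell$ and $\zeta$.

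Call a bundle *heavy* if a node of the tree is assigned to it, or if $v_j>\tau$ for some leaf. There are at most $2LD/\tau$ heavy bundles. The others are *light*.

**Step 4: Splitting light bundles.** For each leaf, replace $G_j$ by the variable $G_j^*$ of Lemma A.1 for every light $j$. Call the resulting sum $U_\ell^*$. Let $\mathbf 1_\ell$ indicate that leaf $\ell$ is reached, which depends only on heavy bundles.

Suppose that $\psi_\zeta$ and its first three derivatives are $O(1)$. Make the replacements one at a time. When replacing $G_j$, condition on $\zeta$ and on all features and noise outside $B_j$. Then $\mathbf 1_\ell$, the other summands, and $w^{j,0}$ are constant. The function $w^{j,1}$ is a sum of centered functions of single features. By Lemma A.1, the expectation of $\bar w\mathbf 1_\ell\psi_\zeta(\cdot)$ changes by

$$O\big(v_j^{1+\gamma}+\|w^{j,1}\|_2\,v_j^{(1+\gamma)/2}+\|w^{j,2}\|_2\,v_j^{1/2}\big).$$

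Summing over light $j$ and using Cauchy–Schwarz,

$$\big|\mathbb E\,\bar w\mathbf 1_\ell[\psi_\zeta(U_\ell)-\psi_\zeta(U_\ell^*)]\big|\lesssim D\tau^\gamma+D\tau^{\gamma/2}+(\kappa D)^{1/2}. \tag{9}$$

With $\bar w\mathbf 1_\ell$ replaced by $1$, the same argument gives the bound $O(D\tau^\gamma)$.

Now let $\psi_\zeta$ be the convolution of $\phi_\zeta$ with a fixed smooth probability density supported in $[-1,1]$. By monotonicity,

$$|\phi_\zeta(u)-\psi_\zeta(u)|\le|\psi_\zeta(u+2)-\psi_\zeta(u-2)|\le|\phi_\zeta(u+3)-\phi_\zeta(u-3)|.$$

The middle expression is smooth with bounded derivatives, since the difference has constant sign. Its mean at $U_\ell$ is $O(D^{-1/2})$ by (8), so its mean at $U_\ell^*$ is $O(D^{-1/2}+D\tau^\gamma)$. As $\|\bar w\|_2\le1$, replacing $\psi_\zeta$ by $\phi_\zeta$ in (9) adds only $O(D^{-1/4}+(D\tau^\gamma)^{1/2})$.

Restore the units and shifts, and put $U^*=\sum_\ell\mathbf 1_\ell U_\ell^*$.

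**Step 5: Reducing heavy bundles to their leaders.** Let $J$ be the set of nonleaders in heavy bundles. Obtain $U'$ from $U^*$ by replacing the features in $J$ with fresh independent draws, which we regard as noise.

The label of a heavy bundle is now a noisy function of its leader, to which we reassign its nodes. Light bundles have already been split into features. Assign all constants, all variables $Z$, and the nodes and labels of empty bundles to feature 1. Then $U'$ is a noisy $L$-leaf score on $\mathcal X$. Its construction used $\Omega$ but not the family $\phi_\zeta$.

Define $F^*$ and $F'$ from $U^*$ and $U'$ as in Step 1. Then $F'$ is the average of $F^*$ over the features in $J$. Hence

$$|\langle\bar w,F^*-F'\rangle|\le\Big(\sum_{i\in J}I_i\Big)^{1/2}\le(2LD\rho/\tau)^{1/2}.$$

Take $\tau=D^{-60}$, so that $\tau^\gamma=D^{-3}$. Adding (7), the errors of the $L$ leaves, and the last bound, we may set

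$$\mathrm{err}(b)=O\big(e_0+LD^{-1/4}+L(\kappa D)^{1/2}+(LD^{61}\rho)^{1/2}\big).$$

For $k=D^{126}$, its mean is $O(LD^{-1/4})$. Choose $D$ to be a sufficiently large multiple of $\lceil L/\varepsilon\rceil^4$. ∎

### A.3 Sampling Values and Comparisons

Let $\theta$ be independent and uniform on $[0,1]$, and put $W(x,y,\theta)=1-2\mathbb P(R>\theta\mid x,y,\theta)$. For $p\in[0,1]$, we have $|R-p|=\mathbb E_\theta|\mathbf 1[R>\theta]-\mathbf 1[p>\theta]|$. It follows that

$$\mathrm{Risk}(U,s)=\mathbb ER+\mathbb E\,W(x,y,\theta)\,\mathbf 1[s(U(x),U(y))>\theta]. \tag{10}$$

**Lemma A.3.** *For all $k,L,\varepsilon$, there is $m$ with $k/\varepsilon\le m\le(kL/\varepsilon)^{O(1)}$ such that the following holds. Let $\nu=\prod_{j\le k}\nu_j$, and obtain $\hat\nu$ by replacing each $\nu_j$ with the empirical law of $m$ independent samples. Then*

$$\mathbb E\big(\Delta_L^\circ(\nu)-\Delta_L^\circ(\hat\nu)\big)_+\le\varepsilon.$$

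*Proof.* Put $m=Mn$. Write each $\nu_j$ as an average of $M$ copies of itself. Replace these $kM$ copies, one at a time, by empirical laws of $n$ samples.

Consider one step, and condition on the earlier samples. A component of weight $1/M$ in the law of feature $j$ changes from $\nu_j$ to an empirical law $\tilde\nu$. Call a value drawn from this component *new*. A noisy editing rule may treat new values separately, because it can draw the component from its conditional law given the value.

Take any model $(U,s)$ for the distribution after the step. We construct a model for the distribution before the step by changing only the labels of new values. Comparisons with no new value are unaffected, and those with two have probability $M^{-2}$. Those with exactly one have probability at most $2/M$. Conditional on this last case, call the expected loss given the new value and its label the *cost*.

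**Rounding.** For a new value drawn from $\tilde\nu$, let $T_\ell$ be the number that its label assigns to leaf $\ell$. Let $t_{\ell,p}$ be the lower $p/q$-quantile of $T_\ell$, for $p=1,\dots,q$. Round $T_\ell$ up to the nearest of these quantiles.

Each open interval between consecutive quantiles, and the interval below the first, has probability at most $1/q$. So rounding changes any monotone $[0,1]$-valued function of $T_\ell$ by at most $1/q$ in mean absolute value. The variable $T_\ell$ is independent of the other features and of the other option. Summing over leaves, rounding raises the mean cost by at most $L/q$.

**Relabeling.** Let $\xi$ consist of $\theta$, the side on which the new value appears, and all other feature values in the comparison. Its law does not depend on the $n$ samples of this step. Let $W_a(\xi)$ be the value of $W$ when the new value is $a$.

A rounded label specifies indices $p_\ell$, along with the set $\mathcal L$ of leaves that its directions do not exclude. By (10), its cost is

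$$c(a)+\sum_{\ell\in\mathcal L}\langle W_a,f_{\ell,p_\ell}\rangle_{L^2(\xi)}.$$

Here $c(a)$ is the mean response. The number $f_{\ell,p}(\xi)$ is the probability, over the other labels, that the option's other features do not exclude $\ell$ and that the test exceeds $\theta$ when the option is scored at $\ell$ using $t_{\ell,p}$. Both $W_a$ and $f_{\ell,p}$ have norm at most one.

Let $\Gamma(a)$ be the minimum of this cost over all directions and indices. Give each new value $a\sim\nu_j$ a minimizing label. It follows that the optimum before the step exceeds the optimum after it by at most

$$\frac1{M^2}+\frac2M\Big(\frac Lq+\sup_\Gamma\big(\mathbb E_{\nu_j}\Gamma-\mathbb E_{\tilde\nu}\Gamma\big)_+\Big).$$

The supremum allows all vectors $f_{\ell,p}$ in the unit ball and every possible family of sets $\mathcal L$. Such a family is determined by the tree and the set of nodes assigned to $j$, so there are at most $8^L$ families.

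For a fixed family, $\Gamma-c$ is a $\sqrt L$-Lipschitz function of the $Lq$ inner products. Also, $\mathbb E\|\sum_{i\le n}\epsilon_iW_{a_i}\|_2\le\sqrt n$. Symmetrization and vector contraction therefore bound the expected supremum of the deviations of $\Gamma-c$ by $O(L^{3/2}q/\sqrt n)$. This supremum is nonnegative, since all $f_{\ell,p}$ may vanish.

Because $|\Gamma-c|\le L$, the bounded differences inequality shows that maximizing over families adds $O(L^{3/2}/\sqrt n)$. The fixed function $c$ adds at most $1/\sqrt n$. Summing over all $kM$ steps gives

$$O\big(k\,(1/M+L/q+L^{3/2}q/\sqrt n)\big).$$

Choose $M$ and $q$, and then $n$, polynomially large. ∎

**Lemma A.4.** *On the uniform domain $[m]^k$, some $N\le(Lkm/\varepsilon)^{O(1)}$ independent comparisons suffice to make the expected supremum of $|\text{risk}-\text{empirical risk}|$ at most $\varepsilon$, for every response law. The supremum is over all noiseless $L$-leaf scores and all tests.*

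*Proof.* Consider the events $\{U(\alpha)\in I,\ U(\beta)\in I',\ R\in I''\}$, where $I,I',I''$ are intervals. There are at most $(4k)^L2^{mL}$ choices of tree and directions. For each choice, the $2N$ sampled scores are linear forms in at most $Lkm$ numbers. Counting faces of a hyperplane arrangement, they have $N^{O(Lkm)}$ weak orderings.

The events thus cut out $N^{O(Lkm)}$ subsets of a sample. Let $\Xi$ be the supremum of the absolute differences between their true and empirical probabilities. The Vapnik–Chervonenkis inequality gives $\mathbb E\Xi\lesssim\sqrt{Lkm\log N/N}$.

Given $U$, cut its range at its minimum and its lower $p/q$-quantiles. The cells are these points and the open intervals between them. On each product of two cells, let $s^-$ and $s^+$ be the infimum and supremum of $s$.

Each open cell has probability at most $1/q$, and $U(\alpha),U(\beta)$ are independent. Telescoping in each argument gives $\mathbb E(s^+-s^-)\le2/q$. By integrating over level sets, the true and empirical means of $|R-s^-|$ differ by $O(q^2\Xi)$, and so do those of $s^+-s^-$. Hence the two risks differ by $O(1/q+q^2\Xi)$. Choose $q$, and then $N$. ∎

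### A.4 The Main Results

*Proof of Theorem 4.1.* We first show item 1. Choose $k,m,N$ from Lemmas A.2–A.4. Let $\Delta^b$ be the infimum of the risk over $s\in\mathcal S$ and noisy bundled $L$-leaf scores.

Apply Lemma A.2 with $\zeta=(y,\theta,\text{side})$, where the side is uniform on $\{1,2\}$. Set $w=W(x,y,\theta)$ on side 1 and $w=W(y,x,\theta)$ on side 2. Given a bundled model $(U,s)$, let $\Omega$ be a modulus of continuity of $s$, and obtain $U'$. Use the functions

$$\phi_\zeta(u)=\begin{cases}\mathbb P\big(s(u,U(y))>\theta\mid y,\theta\big)&\text{on side 1,}\\ \mathbb P\big(s(U'(y),u)>\theta\mid y,\theta\big)&\text{on side 2.}\end{cases}$$

They are monotone, and averaging over $\theta$ verifies the condition involving $\Omega$. Side 1 replaces $U$ by $U'$ for the first option, and side 2 then does so for the second. By (10), the two changes telescope to

$$|\mathrm{Risk}(U,s)-\mathrm{Risk}(U',s)|\le2\,\mathrm{err}(b).$$

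Hence $\mathbb E(\Delta_L^\circ-\Delta^b)_+\le2\varepsilon$.

Given $b$, the tuples $z^t_{B_j}$ are independent samples from the laws of the bundles, so Lemma A.3 applies. A score on $[m]^k$ gives a noisy score for the empirical laws with the same risk: given the value of a bundle, choose uniformly among the indices carrying that value. Lemma A.4 then passes from the risk on $[m]^k$ to the empirical risk. Together these steps give

$$\mathbb E(\Delta_L^\circ-\widehat\Delta_L)_+\le4\varepsilon.$$

Conversely, take any noisy model on $\mathcal X$, and draw one label for each feature of each $z^t$. Combining the labels within each bundle gives a noiseless score on $[m]^k$. With probability at least $1-k/m$, a sampled pair has $\alpha_j\ne\beta_j$ for every $j$. Given such indices, its options, labels, and response have exactly their joint law under the noisy model. Therefore

$$\mathbb E\widehat\Delta_L\le\Delta_L^\circ+k/m\le\Delta_L^\circ+\varepsilon.$$

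The last two bounds give $\mathbb E|\widehat\Delta_L-\Delta_L^\circ|\le9\varepsilon$. Rescaling $\varepsilon$ proves item 1.

We now show item 2. Given a noisy score, draw two independent sets of label tables, obtaining noiseless scores $U_1,U_2$. Their average $U$ is an $L^2$-leaf score, as we can attach the second tree to every leaf of the first. The difference $U(x)-U(y)$ lies between $U_1(x)-U_2(y)$ and $U_2(x)-U_1(y)$. By monotonicity,

$$|R-\sigma(U(x)-U(y))|\le|R-\sigma(U_1(x)-U_2(y))|+|R-\sigma(U_2(x)-U_1(y))|.$$

Each term on the right has mean equal to the noisy risk. So some choice of tables has at most twice that risk. If the test ignores its second argument, the mean risk of $U_1$ already equals the noisy risk. ∎

*Proof of Corollary 4.2.* For item 1, take $R=H(x,y)$. Let $P$ consist of the sampled index pairs and their reversals, and suppose that the axioms hold on the corresponding comparisons. Define $\iota$ on the domain $[m]^k$, so that $\iota(p)\in\mathbb Z^{km}$. Any linear relation among these vectors also holds for the corresponding comparisons in $\mathcal X$.

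Consider the vectors $\iota(p)-\iota(q)$ with $p,q\in P$ and $H(p)>H(q)$. If their convex hull contained zero, Carathéodory's theorem would give a vanishing positive rational combination of at most $km+1$ of them. This would violate cancellation. Hence some $u\in\mathbb R^{km}$ has positive inner product with all of them.

On $P$, the value $H(p)$ is therefore a nondecreasing function of $\langle u,\iota(p)\rangle$. Complementarity makes this function symmetric, and linear interpolation extends it to a link. Thus $\widehat\Delta_1=0$. If this happens with probability at least $1/2$, Theorem 4.1 gives $\Delta_1^\circ\le2\varepsilon$ and $\Delta_1\le4\varepsilon$.

For item 2, fixing the label tables of the two options turns a noisy additive model into a feature-wise heuristic. So $\Delta^{\mathrm{fw}}\le\Delta_1^\circ$.

One audit estimates $\Delta_1^\circ$. For the second, regard a whole comparison as a single option with independent features $(x_i,y_i)$. Let the response to two such options be the person's response to the first, and use the tests $s(u,v)=\sigma(u)$. The noiseless optimum is $\Delta^{\mathrm{fw}}$, and by item 2 of Theorem 4.1, so is the noisy optimum. This audit therefore estimates $\Delta^{\mathrm{fw}}$ with expected error at most $\varepsilon$. ∎

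*Proof of Theorem 3.4.* For item 1, complementarity follows from the symmetry of $\sigma$. The score difference is a linear function of $\iota(x,y)$, and $H(p)>H(q)$ forces it to be strictly larger at $p$. Summing such inequalities rules out a violation of cancellation.

For item 2, we may assume that $K$ is large. Since $k$ and $m$ are polynomial in $1/\varepsilon$, we can choose $\varepsilon=O(K^{-c})$ with $km+1\le K$. The preceding proof shows that $\widehat\Delta_1=0$ always. Hence $\mathrm{dist}_\mu(H)\le2\varepsilon$.

For item 3, use the same $\varepsilon$. Set $R=H(x,y)$, where $H$ is $1$, $1/2$, or $0$ according to whether $x\succ y$, $x\sim y$, or $y\succ x$. For a strictly preferred pair $p\in P$, the vector $-\iota(p)$ is outside the cone generated by the weakly preferred pairs in $P$. Otherwise, at most $km$ of those pairs would cancel with $p$.

Separation gives a linear functional that is nonnegative on this cone and positive at $\iota(p)$. Summing over $p$ gives an additive representation on $P$, and a steep link makes $\widehat\Delta_1=0$. Thus some model (1) has risk at most $3\varepsilon$. Its loss is at least $1/2$ whenever $x\succ y$ and $U(x)\le U(y)$, so this event has probability at most $6\varepsilon$.

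For item 4, we use a two-chain construction in the manner of Scott and Suppes (1958). Let $\mathcal X=\{0,\dots,K\}\times\{0,1\}$, regarded as a single feature with the uniform distribution. Put $u(i,e)=2^i+e2^{K+2}$. Mark the pairs

$$p_i=((i,0),(i-1,0))\quad(1\le i\le K),\qquad p_0=((K,1),(0,1)).$$

Let $p_i'$ be $p_i$ with the second coordinate of both options flipped. It is unmarked, and it is the only other pair with the same difference of $u$.

Let $Q(x,y)$ equal $u(x)-u(y)$, plus $1/4$ on marked pairs and minus $1/4$ on their reversals. Define $H$ by mapping the distinct values of $Q$, in order, to equally spaced points from $0$ to $1$. Then $H$ is complementary, and its distinct values differ by at least $|\mathcal X|^{-2}$.

If $H(p)>H(q)$, the difference of $u$ at $p$ is at least that at $q$. A violation of cancellation can therefore use only inequalities in which these differences are equal. Such inequalities are $H(p_i)>H(p_i')$ and their reversed forms, and both forms contribute $\iota(p_i)-\iota(p_i')$.

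Writing $E_i=\mathbf 1_{(i,0)}-\mathbf 1_{(i,1)}$, these vectors are

$$E_1-E_0,\quad\dots,\quad E_K-E_{K-1},\quad E_0-E_K.$$

Any $K$ of them are linearly independent, so $K$-cancellation holds. All $K+1$ sum to zero, so every model (1) assigns some $p_i$ a probability no larger than that of $p_i'$. Its errors on these two pairs total at least $|\mathcal X|^{-2}$, and each pair has probability $|\mathcal X|^{-2}$. Hence $\mathrm{dist}_\mu(H)\ge(2K+2)^{-4}$. ∎
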